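# Uniform Sampling Can Be Beaten at Every Tolerance If and Only If There Are at Least Seven Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an adaptive algorithm can have a smaller probability of $\varepsilon$-error than uniform sampling, for every tolerance $\varepsilon$ and every Gaussian bandit instance. With at least seven arms, a simple Top Two algorithm does so, exactly and at finite budgets. With at most six arms no algorithm does, even in the weaker sense of error exponents. We then study the best constant $V_K$ in a worst-case error bound $\exp(-n\varepsilon^2/(2V_K))$ for $K$ arms and $n$ samples. We show that $V_K=2K$ for $K\le6$, and that $V_K=K+\sqrt K\log K+O(\sqrt K)$. The term $\sqrt K\log K$ is necessary even when $\varepsilon$ is known, and it is absent in the fixed-confidence setting.

## 1 Introduction

Those who use the outcome of an experiment may disagree on how good the selected treatment needs to be. A guarantee that holds for all tolerances serves all of them. The default design samples the treatments equally and selects the best empirical mean [2, 4]. We determine when an adaptive design can replace it without making any such user worse off.

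There are $K\ge2$ arms with distributions $\mathcal N(\mu_i,1)$, where $\mu\in\mathbb R^K$ is arbitrary. An algorithm, possibly randomized, sequentially collects $n=KN$ samples and recommends an arm $\hat\imath$. It may ignore some of its samples. Uniform sampling, denoted by U, pulls each arm $N$ times and recommends the empirical best arm.

**Performance criteria.** Let $\Delta_i=\max_j\mu_j-\mu_i$. The probability of $\varepsilon$-error of an algorithm A, and the exponent of a sequence of algorithms indexed by $N$, are
$$\mathrm{err}_{\rm A}(\mu,\varepsilon)=\mathbb P_\mu(\Delta_{\hat\imath}>\varepsilon),\qquad \Gamma_{\rm A}(\mu,\varepsilon)=\liminf_{N\to\infty}-\tfrac1N\log\mathrm{err}_{\rm A}(\mu,\varepsilon).$$
We say that A *dominates* U if $\mathrm{err}_{\rm A}\le\mathrm{err}_{\rm U}$ for all $\mu$ and all $\varepsilon\ge0$, with strict inequality somewhere. Then every non-decreasing function of the simple regret $\Delta_{\hat\imath}$ has no larger expectation under A than under U. We say that A *dominates U in exponent* if $\Gamma_{\rm A}\ge\Gamma_{\rm U}$ everywhere, with strict inequality somewhere. A union bound gives
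$$\mathrm{err}_{\rm U}(\mu,\varepsilon)\le Ke^{-N\varepsilon^2/4}.\tag{1}$$
We write $\bar\Phi$ for the standard Gaussian tail, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

**Uniform $\varepsilon$-error bounds.** Bounds valid for all $\varepsilon$ are known for Sequential Halving [16] and Successive Rejects [12]. Jourdan, Degenne and Kaufmann [9] prove one for EB-TC$_{\varepsilon_0}$, an anytime Top Two algorithm designed for the fixed-confidence setting. Their bound is larger than that of uniform sampling, although their algorithm has smaller empirical simple regret. This discrepancy is our starting point.

**Improving on uniform sampling.** Qin [13] asked whether some other algorithm has an exponent at least as large as that of U on every instance, for $\varepsilon=0$. With two Gaussian [10] or Bernoulli [15] arms, no improvement is possible. Imbens, Qin and Wager [8] showed that batched elimination strictly improves the exponent for all $K\ge3$. These results are asymptotic. They also cover the expected simple regret, but they do not compare the probabilities of larger mistakes.

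### 1.1 Contributions

- For $K\ge7$ and $N\ge31$, we give an explicit algorithm that dominates U (Theorem 1).
- For $K\le6$, we prove that no algorithm dominates U, at any budget or in exponent (Theorem 2). For three to six arms, the gain obtained in [8] at $\varepsilon=0$ must therefore be paid for at another tolerance.
- We find the best constant in a worst-case uniform $\varepsilon$-error bound, exactly for $K\le6$ and to second order for large $K$ (Theorem 3).

## 2 Guarded Top Two algorithm

Let $b\ge2$ be an even integer such that
$$\frac bN<\frac{K-6}{3(K-2)},\tag{2}$$
and let $a=(K-2)b/2$. For $K\ge7$ and $N\ge31$, one can take $b=2$. Let $X_i^-$, $X_i$ and $X_i^+$ be the means of the first $N-b$, $N$ and $N+a$ rewards of arm $i$. Define $\sigma$ and $\rho$ by
$$\sigma^2=\frac1N-\frac1{N+a},\qquad \rho\sigma^2=\frac1{N-b}-\frac1N.$$
Then $\rho=\frac{b(N+a)}{a(N-b)}$, and (2) is equivalent to $\rho<1/2$. Set
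$$\gamma=\max\Big\{7\rho K,\ 2\sqrt{\log(32K)/(1-2\rho)}\Big\}.$$

> **Guarded Top Two (GTT)**
> 1. Pull each arm $N-b$ times. Let $P$ be the pair of arms with the largest $X_i^-$.
> 2. Pull each arm of $P$ another $b$ times.
> 3. Test the *guard*: $\min_{i\in P}X_i\ge\max_{l\notin P}X_l^-+\gamma\sigma$.
> 4. If it holds, pull each arm of $P$ another $a$ times and recommend $\arg\max_{i\in P}X_i^+$.
> 5. Otherwise, pull each remaining arm another $b$ times and recommend $\arg\max_iX_i$.

Both branches use $KN$ samples. Screening in stages is classical [14]. The specific feature of GTT is that it tests the two finalists again, at the last moment at which it can still return to uniform sampling.

**Why seven arms?** The following calculation is only a guide. In step 4, the best arm can lose to a bad one through three independent errors. The best arm is underestimated, with variance $1/(N-b)$. The average of the two finalists falls after the guard is tested, with variance $\sigma^2/2$. The winner is overestimated, with variance $1/(N+a)$. The total is below the variance $2/N$ of a comparison under U exactly when $\rho<1/2$. Since $\rho\approx2/(K-2)$, this requires $K>6$.

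## 3 Comparison with uniform sampling

**Theorem 1.** *Let $K\ge7$ and assume (2).*

*(i) For all $\mu\in\mathbb R^K$ and all $0\le\varepsilon<\max_i\Delta_i$, we have $\mathrm{err}_{\rm GTT}(\mu,\varepsilon)<\mathrm{err}_{\rm U}(\mu,\varepsilon)$.*

*(ii) Let $b/N\to\eta\in(0,\frac{K-6}{3(K-2)})$ and $\mu_1>\mu_2\ge\dots\ge\mu_K$. Then $\Gamma_{\rm GTT}(\mu,0)>\Gamma_{\rm U}(\mu,0)=\Delta_2^2/4$. If moreover $\mu_2-\mu_3\ge\sqrt{2K}\,\Delta_2$, then $\Gamma_{\rm GTT}(\mu,0)\ge(1+(K-2)\eta/2)\,\Gamma_{\rm U}(\mu,0)$.*

For larger $\varepsilon$ both errors vanish, so GTT dominates U in both senses. Part (i) has no remainder term and allows ties among the means. The factor in part (ii) approaches $K/6$ as $\eta$ approaches its upper limit.

**Key tool for domination.** Run U and GTT on the same rewards, and call their recommendations $U$ and $D$. We condition on the whole vector $X^+$, which neither algorithm observes. This removes $\mu$ from the problem. When the algorithms disagree on two arms, GTT is then the more likely to have chosen the one with the larger $X^+$.

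**Lemma 1.** *Almost surely on $\{X_j^+>X_r^+\}$,*
$$\mathbb P(U=j,\,D=r\mid X^+)<\mathbb P(U=r,\,D=j\mid X^+).$$

With fewer arms the situation is reversed, for all algorithms.

**Theorem 2.** *Let $2\le K\le6$.*

*(i) Fix $N\ge1$. Suppose that, for some finite $C$, $\mathrm{err}_{\rm A}(\mu,\varepsilon)\le Ce^{-N\varepsilon^2/4}$ for all $\mu$ and $\varepsilon$. Then A almost surely pulls each arm exactly $N$ times. If $\mathrm{err}_{\rm A}\le\mathrm{err}_{\rm U}$ everywhere, then A also recommends the empirical best arm almost surely.*

*(ii) Suppose that a sequence of algorithms satisfies $\Gamma_{\rm A}\ge\Gamma_{\rm U}$ everywhere. Then, on every instance, its sampling proportions converge in probability to $1/K$. Moreover, $\Gamma_{\rm A}=\Gamma_{\rm U}$ everywhere.*

Part (i) allows any prefactor $C$, even one that depends on $N$. Hence, for $K\le6$, no sharper analysis of EB-TC$_{\varepsilon_0}$ or of any other rule can recover (1) at a budget where that rule may be unbalanced. Part (ii) shows that the obstruction persists when $\mu$ and $\varepsilon$ are fixed and the budget grows.

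**Key tool for the converse.** We use a change of measure in which the mean of an arm drops after its $N$-th pull. Time-varying changes of measure appear in [11, 6]. Ours cannot be detected before the algorithm has irreversibly left the uniform allocation. The following inequality shows that every recommendation is then too risky.

**Lemma 2.** *Let $K\le6$, and let $m_1,\dots,m_K>0$ sum to $KN$ without all being equal. Set*
$$e_i=\frac N{m_i}-1,\quad t_i=(e_i)_-,\quad T=\sum_it_i,\quad e_\star=\max_ie_i,\quad \kappa(x)=\frac{x^2}{4(1+x)}.$$
*For every arm $r$ there is $j\ne r$ such that*
$$e_r+e_j+t_r^2/T\ge\kappa(e_\star)>0.$$
*If $t_r>0$, one can take $j$ with $e_j=e_\star$.*

## 4 Beyond domination: the best worst-case bound

Let $V_K$ be the infimum of the $V$ for which some sequence of algorithms satisfies
$$\mathrm{err}(\mu,\varepsilon)\le\exp\big(o(n)-n\varepsilon^2/(2V)\big)\quad\text{for all }\mu\text{ and }\varepsilon,$$
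where $o(n)$ does not depend on $(\mu,\varepsilon)$. By (1), $V_K\le2K$. Let $\beta=(K-1)^{-1/2}$, and let $k_0$ be the largest integer with $k_0(k_0+1)\le K+1$. Define
$$V_K^-=K\,\frac{\big(1+2\beta+\beta\log\frac1{2\beta}\big)^2}{1+2\beta},\qquad V_K^+=\Bigg(1+\sum_{l=3}^{k_0}\frac1{\sqrt{l(l-1)}}+\sqrt{\frac{(K-k_0)(k_0+1)}{k_0}}\Bigg)^2.$$

**Theorem 3.**

*(i) For $K\le6$, $V_K=2K$.*

*(ii) For $K\ge5$ and $\varepsilon>0$, every algorithm, even one that knows $\varepsilon$, satisfies*
$$\sup_\mu\mathrm{err}(\mu,\varepsilon)\ge\bar\Phi\Big(\varepsilon\sqrt{n/V_K^-}+\sqrt{2K\log(n+1)}\Big).$$

*(iii) For $K\ge9$ we have $V_K^+<2K$. For $n>K$, one algorithm satisfies, for all $\mu$ and $\varepsilon$,*
$$\mathrm{err}(\mu,\varepsilon)\le K^{k_0+1}\exp\big(-(n-K)\varepsilon^2/(2V_K^+)\big).$$

*(iv) As $K\to\infty$,*
$$-o(1)\le\sqrt{V_K}-\big(\sqrt K+\tfrac12\log K+1-\log2\big)\le0.01+o(1).$$

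**Comparison with existing bounds.** The order $V_K=\Theta(K)$ is classical [5]. The leading constant for many arms was studied in [7], for bounded rewards. Our logarithmic drift in (ii) is inspired by Gong and Sellke [6], who found a squared-logarithm price of a fixed budget with infinitely many arms.

In the fixed-confidence setting, Theorem 1 of [9] implies that EB-TC$_\varepsilon$ with information-directed proportions reaches error probability $\delta$ with at most $(2+o(1))(1+\sqrt{K-1})^2\varepsilon^{-2}\log(1/\delta)$ expected samples as $\delta\to0$. This holds on every instance with a unique best arm. By (ii), a deterministic budget requires the strictly larger constant $V_K^-$ for all $K\ge5$.

| $K$ | fixed confidence | $V_K^-$ | $V_K^+$ | uniform sampling |
|---|---|---|---|---|
| 9 | 14.7 | 17.6 | 17.98 | 18 |
| 20 | 28.7 | 36.8 | 38.1 | 40 |
| 100 | 119.9 | 154.5 | 157.9 | 200 |
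| 1000 | 1063 | 1245 | 1251 | 2000 |

## 5 Perspectives

For Gaussian arms with a common known variance, adaptivity can improve on uniform sampling at all tolerances exactly when $K\ge7$. Theorem 2 covers anytime algorithms, but GTT uses the budget. We do not know how many arms are needed to dominate uniform sampling at all times. We also leave open the exact value of $V_K$ for $K\ge7$, and in particular whether $V_K=2K$ for $K=7,8$.

## References

[1] J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.

[2] R. R. Bahadur. On a problem in the theory of k populations. Ann. Math. Statist., 1950.

[3] R. R. Bahadur, L. A. Goodman. Impartial decision rules and sufficient statistics. Ann. Math. Statist., 1952.

[4] R. E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. Ann. Math. Statist., 1954.

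[5] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[6] X.-Y. Gong, M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. NeurIPS, 2023.

[7] A. Hassidim, R. Kupfer, Y. Singer. An optimal elimination algorithm for learning a best arm. NeurIPS, 2020.

[8] G. Imbens, C. Qin, S. Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329, 2025.

[9] M. Jourdan, R. Degenne, E. Kaufmann. An ε-best-arm identification algorithm for fixed-confidence and beyond. NeurIPS, 2023.

[10] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[11] J. Komiyama, T. Tsuchiya, J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.

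[12] Y. Li, T. Nguyen, K.-S. Jun. ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.

[13] C. Qin. Open problem: optimal best arm identification with fixed budget. COLT, 2022.

[14] A. C. Tamhane. On a class of multistage selection procedures with screening for the normal means problem. Sankhyā B, 1980.

[15] P.-A. Wang, K. Ariu, A. Proutiere. On universally optimal algorithms for A/B testing. ICML, 2024.

[16] Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.

## A Outline and notation

Appendix B proves Lemma 1 and Theorem 1. Appendix C contains the change of measure. Appendix D proves Lemma 2 and Theorem 2, and Appendix E proves Theorem 3.

The $s$-th pull of arm $i$ returns the entry $Y_{i,s}$ of a table of independent rewards. Algorithms randomize through an independent seed. For $s,t>0$, $c\ge1$ and a standard Gaussian $Z$, we use
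$$\bar\Phi(ct)\le e^{-(c^2-1)t^2/2}\bar\Phi(t),\qquad\bar\Phi(s+t)\le2\bar\Phi(s)\bar\Phi(t),\qquad\mathbb E(Z-t)_+\le\bar\Phi(t)/t.\tag{3}$$
These follow, in order, from the monotonicity of $e^{t^2/2}\bar\Phi(t)$, the log-concavity of $\bar\Phi$, and Mills' inequality.

## B Analysis of Guarded Top Two

### B.1 Proof of Lemma 1

Let $(y,x,z)=(X^-,X,X^+)/\sigma$. The increments between nested sample means are uncorrelated with each other and with the last mean. Hence
$$x_i=z_i+\xi_i,\qquad y_i=x_i+\sqrt\rho\,\zeta_i,$$
where the $\xi_i$ and $\zeta_i$ are independent standard Gaussians, independent of $z$. The guard reads $\min_{i\in P}x_i\ge\max_{l\notin P}y_l+\gamma$.

Fix $z$ with distinct coordinates and $z_j>z_r$. By translation, assume $z_r=0$. We disregard ties, which have probability zero.

If $U=j$ and $D=r$, then the guard holds and $P=\{r,k\}$ for some $k$ with $z_k<0$. In particular $k\ne j$. Let $B_k=\{U=j,\,D=r,\,P=\{r,k\}\}$ and $G=\{U=r,\,D=j\}$. We will show that $\mathbb P(G\mid z)>0$ and
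$$\mathbb P(B_k\mid z)\le\mathbb P(G\mid z)/(2K).\tag{4}$$
Summing over $k$ then proves the lemma.

Fix $k$. Condition further on $x_j=M$ and on $(x_l,y_l)$ for all $l\notin\{r,j,k\}$. The variables $\xi_r,\xi_k,\zeta_r,\zeta_j,\zeta_k$ remain independent standard Gaussians.

The event $B_k$ is impossible unless $x_l<M$ and $y_l<M-\gamma$ for all these $l$, so assume these inequalities. With $W=-\sqrt\rho\,\zeta_j-\gamma$, we have
$$B_k\subseteq\{x_r,x_k\in[M-W,M]\}.$$
On the other hand,
$$G\supseteq\{x_r>M,\ \zeta_r>0,\ \zeta_j>0,\ x_k<M,\ y_k<M-\gamma\}.$$
Indeed, on this event $y_r$ and $y_j$ exceed $M$, while all other $y_l$ are below $M-\gamma$. Thus $P=\{r,j\}$, the guard holds, $U=r$ and $D=j$.

Let $p_B$ and $p_G$ be the conditional probabilities of $B_k$ and $G$, and let $h=\mathbb P(x_k<M,\ y_k<M-\gamma)$. We have shown that $p_G\ge\bar\Phi(M)h/4>0$.

**Case 1: $M\le0$.** The density of $x_r$ is at most $1/\sqrt{2\pi}$. Using (3),
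$$p_B\le\mathbb P(x_k<M)\,\frac{\mathbb E W_+}{\sqrt{2\pi}}\le\frac{\rho}{\gamma\sqrt{2\pi}}\,\mathbb P(x_k<M)\,\mathbb P(W>0).$$
Since $\zeta_k$ and $\zeta_j$ have the same law, $h\ge\mathbb P(x_k<M)\mathbb P(W>0)$. Also $\bar\Phi(M)\ge1/2$. As $\gamma\ge7\rho K$, we get
$$p_B/p_G\le8\rho/(\gamma\sqrt{2\pi})\le1/(2K).$$

**Case 2: $M>0$.** Since $z_k<z_r=0$, the event $B_k$ implies
$$(\xi_r+\xi_k)/2-\sqrt\rho\,\zeta_j\ge M+\gamma.$$
The left side has variance $1/2+\rho=:c^{-2}$, and $c^2-1\ge(1-2\rho)/2>0$. By (3),
$$p_B\le\bar\Phi(c(M+\gamma))\le2e^{-(1-2\rho)\gamma^2/4}\,\bar\Phi(M)\bar\Phi(\gamma).$$
Moreover $h\ge\mathbb P(\xi_k<-\gamma,\ \zeta_k<0)=\bar\Phi(\gamma)/2$. Therefore
$$p_B/p_G\le16e^{-(1-2\rho)\gamma^2/4}\le1/(2K).$$

Integrating over the conditioning variables gives (4). ∎

### B.2 Proof of Theorem 1

**Part (i).** We use the transposition argument of selection theory [2, 3]. Let $\mu_j>\mu_r$, let $\pi$ swap coordinates $j$ and $r$, and let
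$$F(z)=\mathbb P(U=r,D=j\mid z)-\mathbb P(U=j,D=r\mid z).$$
The function $F$ does not depend on $\mu$. Both algorithms treat the arms symmetrically, so $F(\pi z)=-F(z)$. The density $p_\mu$ of $z$ satisfies $p_\mu(z)>p_\mu(\pi z)$ when $z_j>z_r$. By Lemma 1,
$$\mathbb P_\mu(U=r,D=j)-\mathbb P_\mu(U=j,D=r)=\int_{z_j>z_r}F(z)\,\big(p_\mu(z)-p_\mu(\pi z)\big)\,dz>0.$$
The difference $\mathrm{err}_{\rm U}-\mathrm{err}_{\rm GTT}$ is the sum of these quantities over the pairs with $\Delta_j\le\varepsilon<\Delta_r$. There is at least one such pair.

**Part (ii).** Let $\Delta=\Delta_2$ and $\alpha=(K-2)\eta/2$. The error of U lies between $\bar\Phi(\Delta\sqrt{N/2})$ and $K$ times that value, so $\Gamma_{\rm U}(\mu,0)=\Delta^2/4$. The margin $\gamma\sigma$ tends to zero. GTT can miss arm 1 in three ways.

(a) The guard holds and $1\in P$. Then $X_r^+\ge X_1^+$ for some $r\ne1$. This has exponent at least $(1+\alpha)\Delta^2/4$.

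(b) The guard holds and $P=\{r,k\}$ does not contain 1. Then $X_1^-\le(X_r+X_k)/2$. This has exponent at least $\frac12\Delta^2/(\frac1{1-\eta}+\frac12)$, which exceeds $\Delta^2/4$ since $\eta<1/3$.

(c) The guard fails and $t:=X_r-X_1\ge0$ for some $r\ne1$. If $\Delta_r>\Delta$ or $t>\Delta/4$, the exponent exceeds $\Delta^2/4$. Otherwise, condition on $t\in[0,\Delta/4]$. All the $X_i^-$ and $X_i$ are then Gaussian with variance $O(1/N)$. Their means are $(\mu_1+\mu_r\pm t)/2$ for $i\in\{1,r\}$, and $\mu_i$ for the other arms. The former exceed the latter by at least $3\Delta/8$. So the guard fails with conditional probability at most $e^{-cN}$ for some $c>0$, uniformly in $t$. The exponent again exceeds $\Delta^2/4$.

This proves the strict inequality. For the last claim, suppose that all the $X_i^-$ and $X_i$ are within $(\mu_2-\mu_3)/3$ of their expectations. For large $N$, we then have $P=\{1,2\}$ and the guard holds, so only (a) can occur. The complementary event has exponent at least
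$$(1-\eta)(\mu_2-\mu_3)^2/18\ge2K\Delta^2/27\ge(1+\alpha)\Delta^2/4,$$
because $1+\alpha<K/6$. ∎

## C Change of measure

For a deterministic array $u$, let $\mathbb P_u$ be the law under which the rewards $Y_{i,s}\sim\mathcal N(u_{i,s},1)$ are independent. Let $E_{m,r}$ be the event that the final vector of pull counts is $m$ and the recommendation is $r$. There are at most $(n+1)^K$ such events. Define
$$d_m(u,\nu)^2=\sum_i\sum_{s\le m_i}(u_{i,s}-\nu_i)^2.$$

**Lemma 3.** *If $\mathbb P_u(E_{m,r})\ge p>0$, then $\mathbb P_\nu(E_{m,r})\ge\bar\Phi\big(d_m(u,\nu)+\sqrt{2\log(1/p)}\big)$ for all $\nu\in\mathbb R^K$.*

*Proof.* The event depends only on the seed and on the entries with $s\le m_i$. Under the two laws, these entries form Gaussian vectors with identity covariance and means at distance $d_m(u,\nu)$. The Neyman–Pearson lemma gives the lower bound $\bar\Phi(d_m(u,\nu)+\bar\Phi^{-1}(p))$. Finally, $\bar\Phi^{-1}(p)\le\sqrt{2\log(1/p)}$. ∎

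We specify $u$ through its running means $h_i(s)=\frac1s\sum_{t\le s}u_{i,t}$, with $h_i(0)=0$. The update formula for a sum of squared deviations gives
$$d_m(u,\nu)^2=R+\sum_im_i\big(h_i(m_i)-\nu_i\big)^2,\qquad R=\sum_i\sum_{s=2}^{m_i}s(s-1)\big(h_i(s)-h_i(s-1)\big)^2.\tag{5}$$

**Lemma 4.** *Suppose that $R\le NT$ with $T>0$. Let $j\ne r$, and let $v_j,v_r\ge0$ satisfy $m_jv_j\le N$, $m_rv_r\le N$ and $V:=v_j+v_r>0$. Set $g=h_j(m_j)-h_r(m_r)$. For $\theta\ge0$, let $\nu$ be the vector $(h_i(m_i))_i$ with $\theta v_j$ added to coordinate $j$ and $\theta v_r$ subtracted from coordinate $r$. Then*
$$\nu_j-\nu_r=g+\theta V,\qquad d_m(u,\nu)^2\le N(T+\theta^2V),\qquad\sup_{\theta\ge0}\frac{g+\theta V}{\sqrt{T+\theta^2V}}=\sqrt{V+g_+^2/T}.$$

*Proof.* The first claim is immediate and the second follows from (5). Cauchy–Schwarz bounds the supremum from above. The bound is attained at $\theta=T/g$ if $g>0$, and approached as $\theta\to\infty$ otherwise. ∎

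## D At most six arms

### D.1 Proof of Lemma 2

We have $\sum_ie_i/(1+e_i)=\sum_i(1-m_i/N)=0$. Writing $\kappa=\kappa(e_\star)$, this gives
$$\sum_ie_i=\sum_i\frac{e_i^2}{1+e_i}\ge4\kappa.$$
If $k_+$ of the $e_i$ are positive, it follows that
$$T\le k_+e_\star-4\kappa.\tag{6}$$

Suppose that $t_r=0$, and let $j$ maximize $e_j$ over $j\ne r$. If $e_j=e_\star$, then $e_r+e_j\ge e_\star\ge\kappa$. Otherwise $e_r$ and $e_j$ are the two largest values, so $e_r+e_j\ge\frac2K\sum_ie_i\ge\kappa$.

Suppose that $t_r>0$, and take $j$ with $e_j=e_\star$. The quantity to bound is $e_\star-(t_r-t_r^2/T)$. If $r$ is the only arm with $t_i>0$, then $T=t_r$ and this equals $e_\star$. Otherwise $k_+\le K-2\le4$, and (6) gives
$$t_r-t_r^2/T\le T/4\le e_\star-\kappa.\qquad∎$$

**Choice of the pair.** Given unbalanced counts $m$ and an arm $r$, we apply Lemma 4 as follows.

- If some count is at most $N/3$, choose $j\ne r$ so that $\{r,j\}$ contains such an arm. Give that arm $v=3$ and the other $v=0$. Then $V=3$.
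- Otherwise, take $j$ from Lemma 2 and $v_i=1+e_i$. Then $V+t_r^2/T\ge2+\kappa(e_\star)$.

### D.2 Proof of Theorem 2(i)

The laws $\mathbb P_\mu$ of the experiment have the same null sets. Suppose that, under $\mu=0$, some arm is pulled more than $N$ times with probability $p>0$. This event depends only on the seed and the first $N$ rewards of each arm.

Let $u_{i,s}=-\mathbf 1\{s>N\}$. The same event has probability $p$ under $\mathbb P_{Lu}$, for every $L>0$. Hence there are unbalanced counts $m$ and an arm $r$ such that $\mathbb P_{Lu}(E_{m,r})\ge p(n+1)^{-K}$ for arbitrarily large $L$.

Here $h_i(m_i)=-t_i$, with $t_i=0$ if $m_i=0$, and (5) gives $R=NT$. The choice of the pair gives $V+g_+^2/T>2$. Indeed, either $V>2$ already, or $t_r>0$ and $e_j=e_\star$, in which case $g=t_r$.

By Lemma 4, there is $\nu$ with $d:=\nu_j-\nu_r>0$ and $d_m(u,\nu)^2<Nd^2/2$. By Lemma 3, for arbitrarily large $L$,
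$$\mathbb P_{L\nu}(\Delta_{\hat\imath}\ge Ld)\ge\exp\big(-L^2d_m(u,\nu)^2/2-O(L)\big).$$
This contradicts the assumed bound $Ce^{-NL^2d^2/4}$. So all counts equal $N$ almost surely.

Now suppose that $\mathrm{err}_{\rm A}\le\mathrm{err}_{\rm U}$. By (1), the above applies. Sum the probability of a correct recommendation over the $K$ instances with one mean equal to 1 and the others equal to 0. This sum is $\mathbb E_0[\exp(NX_{\hat\imath}-N/2)]$. It is strictly smaller than its value under U unless $\hat\imath=\arg\max_iX_i$ almost surely. ∎

### D.3 Proof of Theorem 2(ii)

By (1), the assumption implies that, for all $\mu$ and $r$,
$$\limsup_{N\to\infty}\tfrac1N\log\mathbb P_\mu(\hat\imath=r)\le-\Delta_r^2/4.\tag{7}$$
An imbalance of $o(N)$ pulls is now harmless. We therefore start the drift after a linear imbalance has appeared, and compensate for the pulls already made.

Write $e(k)=N/k-1$, with $e(0)=\infty$. Suppose that the proportions do not converge under some instance $\lambda$. Then there are $s_0\in(0,1/25]$ and $p>0$ such that, for infinitely many $N$, the final counts satisfy $\min_ie(m_i)\le-s_0$ with probability at least $p$.

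**Step 1: the starting time.** Choose $s_0>s_1>\dots>s_K>0$ with $10\sqrt{s_{k+1}}\le s_k/6$, and let $J_k=(s_k/6,10\sqrt{s_k})$. Let $\tau_k$ be the first time at which some count has $e\le-s_k$.

For a given arm, the value of $e$ at time $\tau_k$ is non-decreasing in $k$. The intervals $J_k$ are disjoint and move down as $k$ grows. So this value lies in $J_k$ for at most one $k$. There are $K+1$ indices, so for some $k$ it lies outside $J_k$ for every arm.

Along a subsequence, we obtain a fixed $s=s_k$ and count vectors $q=q(N)$ with the following properties, where $W=5\sqrt s\le1$.

- Under $\lambda$, the counts pass through $q$ with probability at least $N^{-O(1)}$.
- The value $s':=\max_ie(q_i)_-$ lies in $[s,s+1/N]$.
- Each arm is either *far*, meaning $e(q_i)\ge2W$, or *near*, meaning $e(q_i)\le s/6$.

**Step 2: the drift.** Define $u$ by $h_i(k)=f_i(e(k))$, where
$$f_i(x)=\begin{cases}s'\min\{1,(2W-x)_+/W\}-x_-&\text{if $i$ is far},\\ -\big(x_--e(q_i)_-\big)_+&\text{if $i$ is near}.\end{cases}$$
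Then $u_{i,k}=0$ for $k\le q_i$. Fix $L>0$, to be chosen in Step 4. Under the array $\lambda+Lu$, the counts pass through $q$ with the same probability as under $\lambda$. Hence some $E_{m,r}$ with $m\ge q$ has probability at least $N^{-O(1)}$ under this array.

Define $t_i=e(m_i)_-$ and $T=\sum_it_i$. Then $s\le T\le5$. Since $e(k-1)-e(k)=N/(k(k-1))$, Cauchy–Schwarz and (5) give
$$\frac RN\le\sum_i\int_{e(m_i)}^\infty f_i'(x)^2\,dx\le T-s'+\frac{5s'^2}{W}\le T$$
for large $N$. Here we used that there are at most five far arms and that $s'\le\sqrt s$.

**Step 3: a uniform margin.** Let $c=\min\{s,\kappa(s/5)\}$. We claim that, for large $N$, the choice of the pair gives
$$V+g_+^2/T\ge2+c.\tag{8}$$
This is clear if some count is at most $N/3$. Otherwise (6) gives $e_\star\ge T/5\ge s/5$, so (8) holds when $t_r=0$.

Suppose that $t_r>0$. Then $e(q_j)\ge e_j=e_\star>s/6$, so $j$ is far. Whether $r$ is far or near, $h_r(m_r)\le s'-t_r$. There are two cases.

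- If $e_\star\le W$, then $h_j(m_j)=s'$. So $g\ge t_r$ and (8) follows.
- If $e_\star>W$, then $h_j(m_j)\ge0$. So $g_+^2/T\ge t_r^2/T-2s'$, using $t_r\le T$. Also $\kappa(e_\star)\ge W^2/8=25s/8$, and $25s/8-2s'\ge s$ for large $N$.

**Step 4: a fixed bad instance.** The constant $c$ does not depend on $L$. Choose $L$ such that
$$L\big(\sqrt{2+c/2}-\sqrt2\big)\sqrt s>\max_i\lambda_i-\min_i\lambda_i.$$
The quantities $h_i(m_i)$, $v_r$, $v_j$ and $T$ are bounded. Pass to a subsequence on which they converge and $(r,j)$ is constant. By (8) and Lemma 4, applied with a fixed $\theta$ chosen for the limiting values, there are a fixed vector $\nu$ and a number $H\ge\sqrt s$ such that
$$\nu_j-\nu_r\ge\sqrt{2+c/2}\,H,\qquad d_m(u,\nu)\le(H+o(1))\sqrt N.$$
On the instance $\mu=\lambda+L\nu$, the choice of $L$ gives $\Delta_r>\sqrt2LH$. Along the subsequence, Lemma 3 gives
$$\liminf\tfrac1N\log\mathbb P_\mu(\hat\imath=r)\ge-L^2H^2/2>-\Delta_r^2/4.$$
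This contradicts (7). So the proportions converge on every instance.

**Step 5: equality of the exponents.** Fix $(\mu,\varepsilon)$ with $\varepsilon<\max_i\Delta_i$, the other case being trivial. Let $\Lambda$ be the set of instances with a unique best arm $r$ whose gap under $\mu$ exceeds $\varepsilon$.

Under $\lambda\in\Lambda$, with probability tending to one, the algorithm recommends $r$ and all counts are $N+o(N)$. Lemma 3 then gives
$$\Gamma_{\rm A}(\mu,\varepsilon)\le I:=\inf_{\lambda\in\Lambda}\|\lambda-\mu\|_2^2/2.$$
Up to a null event, U errs exactly when $X\in\Lambda$. The set $\Lambda$ is a union of at most $K$ convex sets, each of probability at most $e^{-NI}$. Hence $\Gamma_{\rm U}(\mu,\varepsilon)\ge I\ge\Gamma_{\rm A}(\mu,\varepsilon)$. ∎

## E Proof of Theorem 3

### E.1 Part (i)

If $V<2K$ were achievable, Theorem 2(i) would force all counts to equal $N$. Under $\mu=0$, some arm $r$ is recommended with probability at least $1/K$. Take $\nu_r=-L$, $\nu_j=L$ for some $j\ne r$, and all other means zero. Lemma 3 gives
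$$\mathbb P_\nu(\Delta_{\hat\imath}\ge2L)\ge\exp(-NL^2-O(L)).$$
Letting $L\to\infty$ with $N$ fixed contradicts $V<2K$.

### E.2 Part (ii)

Here $\beta\le1/2$. Let $d=1+2\beta+\beta\log\frac1{2\beta}$. The left side below is minimized at $v=2\beta$, so
$$\beta\log(1/v)+\sqrt{2\beta v}\ge d-1\quad\text{for all }v>0.\tag{9}$$

Define $u$ by $h_i(s)=-\beta(\log(s/N))_+$, and fix $L>\varepsilon/d$. Choose $(m,r)$ with $\mathbb P_{Lu}(E_{m,r})\ge(n+1)^{-K}$. Let $j$ be a least-pulled arm, and write $m_j=N(1-w)$ with $w\in[0,1]$. Since $\log\frac s{s-1}\le(s(s-1))^{-1/2}$, (5) gives
$$R\le\beta^2\sum_i(m_i-N)_+=\beta^2\sum_i(N-m_i)_+\le Nw.$$

We construct $\nu$ for which arm $r$ has gap at least $d$ and $d_m(u,\nu)^2\le N(1+2\beta)$. Coordinates that are not specified equal $h_i(m_i)$.

**Case 1: $r\ne j$.** Let $v=N/\max\{m_r,N\}$, $\nu_j=1$ and $\nu_r=h_r(m_r)-\sqrt{2\beta v}$. The gap is at least $d$ by (9). By (5),
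$$d_m(u,\nu)^2\le Nw+N(1-w)+2\beta N.$$

**Case 2: $r=j$.** Let $k$ be a least-pulled arm among the others. Set $\nu_r=-1$ and $\nu_k=\sqrt{2\beta}$. The gap is at least $d$ by (9) with $v=1$. If $m_k\le N$, the distance is bounded as in Case 1.

If $m_k>N$, then $r$ is the only arm with fewer than $N$ pulls. Thus $R\le\beta^2Nw\le Nw/4$ and $m_k\le N(1+\beta^2w)$. The contribution of arm $k$ to the sum in (5) is at most
$$N(1+\beta^2w)\big(\sqrt{2\beta}+\beta^3w\big)^2\le N(2\beta+0.6w).$$
The total is again at most $N(1+2\beta)$.

Lemma 3, applied to $Lu$ and $L\nu$, now gives
$$\mathrm{err}(L\nu,\varepsilon)\ge\bar\Phi\Big(L\sqrt{N(1+2\beta)}+\sqrt{2K\log(n+1)}\Big).$$
Let $L$ decrease to $\varepsilon/d$, and use $V_K^-=Kd^2/(1+2\beta)$.

### E.3 Part (iii)

We use Successive Rejects [1] with a different schedule. Let $A=\sqrt{V_K^+}$ and
$$c_2=2,\qquad c_l=\sqrt{l(l-1)}\ \ (3\le l\le k_0),\qquad c_{k_0+1}=\sqrt{\frac{(K-k_0)k_0}{k_0+1}}.$$
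This sequence is non-decreasing, because $K\ge9$ and $k_0(k_0+1)\le K+1$. Set $n_l=\lceil(n-K)/(Ac_l)\rceil$.

Pull each arm $n_{k_0+1}$ times, and let $S_{k_0}$ be the set of the $k_0$ empirically best arms. For $l=k_0,\dots,2$, bring each arm of $S_l$ to $n_l$ pulls, and remove the empirically worst to obtain $S_{l-1}$. Recommend the arm in $S_1$. The number of pulls is
$$(K-k_0)n_{k_0+1}+\sum_{l=3}^{k_0}n_l+2n_2\le n.$$

Let $M(S,l)$ be the average over $S$ of the empirical means after $n_l$ pulls, and let $M(S,1)$ be the average of the true means. Set $v_l=1/n_l$ and $v_1=0$. Removing the worst arm cannot lower an average, so $M(S_l,l)\le M(S_{l-1},l)$.

Fix a best arm $j$. If it is removed at level $k\in\{2,\dots,k_0+1\}$, then $M(\{j\},k)\le M(S_{k-1},k)$. Chaining these inequalities gives
$$\Delta_{\hat\imath}\le\mu_j-M(\{j\},k)+\sum_{l=1}^{k-1}\big(M(S_l,l+1)-M(S_l,l)\big).$$
For fixed $k$ and fixed nested sets not containing $j$, the right side is a sum of independent centered Gaussians. Its variance is $v_k+\sum_{l<k}(v_{l+1}-v_l)/l$. This is largest for $k=k_0+1$, where it equals
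$$\frac{k_0+1}{k_0}\,v_{k_0+1}+\sum_{l=2}^{k_0}\frac{v_l}{l(l-1)}\le\frac{A^2}{n-K}.$$
There are at most $K^{k_0+1}$ choices of $k$ and of the sets. A union bound gives the stated inequality.

Finally, $A=\sum_l\sqrt{a_lb_l}$, where $a_l$ is the coefficient of $n_l$ in the number of pulls and $b_l$ is the coefficient of $v_l$ in the last display. We have $\sum_la_l=K$, $\sum_lb_l=2$ and $a_l/b_l=c_l^2$. Since $c_3>c_2$ for $K\ge9$, Cauchy–Schwarz gives $A^2<2K$.

### E.4 Part (iv)

Parts (ii) and (iii) give $V_K^-\le V_K\le V_K^+$ for $K\ge9$. Expanding the lower bound,
$$\sqrt{V_K^-}=\sqrt K+\tfrac12\log K+1-\log2+o(1).$$

For the upper bound, let $x_l=\log\frac l{l-1}\le\frac1{l-1}$. For $l\ge3$,
$$(l(l-1))^{-1/2}=2\sinh(x_l/2)\le x_l+x_l^3/23.$$
So the sum in $V_K^+$ is at most $\log(k_0/2)+0.01$. The definition of $k_0$ gives $k_0^2\le K\le k_0^2+3k_0$, hence $(K-k_0)(k_0+1)/k_0\le K+2$. Therefore
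$$\sqrt{V_K^+}\le\sqrt{K+2}+\tfrac12\log K+1-\log2+0.01.\qquad∎$$
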